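\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Jw}{J_{\rm WRI}^{\alpha}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Wavefield Reconstruction Inversion with multipliers:\\
global convergence by local steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wavefield Reconstruction Inversion (WRI) relaxes seismic data fitting by
treating the wave equation as a penalty. Symes showed by a 1D transmission
example that the relaxed objective retains spurious local minima, however
small the penalty weight. WRI is often run with Lagrange multiplier updates,
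introduced to make the choice of weight less critical. This paper asks whether
the spurious minima still trap that iteration. If each model update is a
minimization over a ball of fixed, arbitrarily small radius, they do not. If
the ball is placed at random about the current model and the data are
consistent, the iteration converges almost surely to the solution set, from
every initial model and for every penalty weight. These results hold for
Symes's example at every wavelength, and for the 2D and 3D Helmholtz equations
with finitely parametrized heterogeneous media, at any frequencies and with
any point receivers. The cause lies in the non-radiating sources, which add
nothing to the objective but change with the medium. In the 1D example, a
deterministic iteration started at the spurious minimizer travels to the
target at the greatest speed its step bound permits. For the alternating
direction algorithm used in practice, arbitrarily small random perturbations
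exclude false interior limits.
\end{abstract}

\section{Introduction}

Full waveform inversion (FWI) estimates a vector $m$ of material parameters
from recorded waves. Let $S[m]$ be the linear operator that takes a source to
the data it produces in the medium $m$. Given the source $q$ and data $d$, FWI
minimizes the norm of the residual $r[m]=d-S[m]q$. The size of the problem
confines the search to local steps, and these tend to end at local minima that
fit the data poorly. This failure is known as cycle-skipping \cite{VO}.

Wavefield Reconstruction Inversion (WRI), due to van Leeuwen and Herrmann
\cite{LH13,LH16}, lets the source depart from $q$ at a price:
\begin{equation}\label{eq:wri}
\Jw[m,d,q]=\min_f \frac12\left(\|d-S[m]f\|^2+\alpha^2\|f-q\|^2\right).
\end{equation}
Symes \cite{S20} computed this function for a 1D acoustic transmission
problem. He found that it has spurious local minima just as FWI does, and that
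reducing $\alpha$ does not remove them. Positive results obtained since then
change the problem. A different penalty works for single-trace transmission
\cite{S21,SCM}, and the small-$\alpha$ limit of WRI is convex when the
measurement functionals span the space of wavefields \cite{LY}.

Symes mentions the augmented Lagrangian version of WRI, due to Aghamiry,
Gholami and Operto \cite{AGO}, only as a means of lessening the influence of
$\alpha$. This version adds the running sums of the data and source residuals
to $d$ and $q$, and solves a WRI problem again. It has been successful in
numerical experiments with poor initial models \cite{AGO,GAO,Op}. However, each
of its steps involves an objective of the form \eqref{eq:wri}, and general
theory gives no reason to expect an escape. With local subproblem solvers,
augmented Lagrangian methods are guaranteed to reach only stationary points of
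the constraint violation \cite{BM14}, and here the constraint violation is the
WRI objective itself. The theory of alternating direction methods for
multiaffine constraints \cite{GGC} also concludes stationarity, and needs a
range condition that this problem lacks.

Do the spurious minima of WRI survive the multiplier updates? The main result
of this paper is that they do not. Suppose that each step minimizes the current
objective over a ball of radius $\epsilon$ containing the current model, with
$\epsilon$ as small as one likes. Then the iteration cannot stall at a model
that misfits the data (Theorem \ref{thm:stall}). If the balls are placed at
random and the data are consistent, it converges to the solution set with
probability one, from any initial model (Theorem \ref{thm:global}). No step
increases the objective being minimized, and no parameter is varied along the
way. Without multipliers, the same procedure is trapped in Symes's example
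with certainty. I know of no earlier global convergence theorem for WRI with
multipliers, even for that example.

Theorem \ref{thm:global} gives no useful rate and does not cover the
alternating direction implementation. Two further results address these
points. In the 1D example, centered steps carry the model from the spurious
minimizer to the target at full speed, whatever the shape of the pulse
(Theorem \ref{thm:march}). For the alternating algorithms of \cite{AGO},
subject to arbitrarily small random errors, a false interior limit has
probability zero (Theorem \ref{thm:admm}).

The next section recalls the 1D example and identifies a property of its
non-radiating sources. The third section develops the algebra of the
multiplier iteration for any modeling operator with this property, and the
fourth proves global convergence. In the fifth I return to the example and
compute the iterates for short wavelengths. The sixth treats alternating
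directions. A discussion of related ideas and of limitations follows. Two
appendices contain the verification of the hypotheses for the Helmholtz
equation and the estimates for the fifth section.

\section{WRI for 1D Acoustics}

The example of \cite{S20} is a homogeneous acoustic medium on the line, which I
parametrize by its slowness $m\in M=[m_{\min},m_{\max}]$, $m_{\min}>0$. Sources
are supported in an interval $[z_{\min},z_{\max}]$ of length $\Delta z>0$.
Pressure is recorded at $z_r$ for $0\le t\le T$. With $X(z)=|z_r-z|$, the
operator $S[m]:L^2([z_{\min},z_{\max}]\times\bR)\to L^2[0,T]$ and its adjoint are
\begin{equation}\label{eq:S}
S[m]f(t)=\frac m2\int_{z_{\min}}^{z_{\max}}f(z,t-mX(z))\,dz,\qquad
S[m]^Te(z,t)=\frac m2\,e(t+mX(z)),
\end{equation}
where $e$ is extended by zero. Both are strongly continuous in $m$, because
translation is strongly continuous on $L^2$. Also
$S[m]S[m]^T=\frac14m^2\Delta z\,I$.

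The known source is $q=w_\lambda(t)\delta(z-z_s)$, with
$w_\lambda(t)=\lambda^{-1/2}w_1(t/\lambda)$ and $0\ne w_1\in C_0^\infty(0,1)$.
Put $h=|z_r-z_s|>0$ and assume $m_{\max}h+\lambda<T$. Although $q$ is not
square-integrable, \eqref{eq:wri} involves only $f-q$, which is required to be,
and the trace $S[m]q=\frac m2w_\lambda(t-mh)$. The data are $d=S[m_*]q$, with
$m_*\in M$. Comparison of amplitudes gives
\begin{equation}\label{eq:amp}
\|r[m]\|\ge\tfrac12\|w_1\|\,|m-m_*|.
\end{equation}

If $|m-m_*|\ge\lambda/h$, the observed and predicted pulses do not overlap, and
the computation in \cite{S20} gives
\begin{equation}\label{eq:plateau}
\Jw[m,d,q]=\frac{\alpha^2}{2}\,\frac{m^2+m_*^2}{m^2\Delta z+4\alpha^2}\,\|w_1\|^2.
\end{equation}
For $4\alpha^2<m_*^2\Delta z$ this expression is strictly decreasing in $m$. A
descent method with steps no longer than $2\epsilon$, started at
$m_0>m_*+\lambda/h+2\epsilon$, can therefore move only away from $m_*$, toward
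the spurious minimizer $m_{\max}$.

The non-radiating sources, those in $\ker S[m]$, drop out of this computation.
However, a source that is silent in one medium need not be silent in another.
To quantify this, let $e$ be supported in $[0,T]$. A shift by $b\ne0$, repeated
$\lceil T/|b|\rceil$ times, makes $e$ orthogonal to itself. By the triangle
inequality,
\[
\|e(\cdot+b)-e\|\ge\frac{|b|}{T+|b|}\|e\|.
\]
For any $e'\in L^2[0,T]$, substitute $t-m'X(z)$ for $t$ and bound a mean square
deviation below by the variance:
\begin{align*}
\|S[m]^Te-S[m']^Te'\|^2
&=\frac{m^2}{4}\int\Big\|e(\cdot+(m-m')X(z))-\frac{m'}{m}e'\Big\|^2dz\\
&\ge\frac{m^2}{8\Delta z}\iint\big\|e\big(\cdot+(m-m')(X(z)-X(z'))\big)-e\big\|^2dz\,dz'.
\end{align*}
Since $X$ is bounded and not constant, there is $\kappa>0$ such that
\begin{equation}\label{eq:sep}
\dist\big(S[m]^Te,\ \Ran S[m']^T\big)\ge\kappa\,|m-m'|\,\|e\|
\quad\mbox{for all }m,m'\in M\mbox{ and all }e.
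\end{equation}
The left side is the norm of the projection of $S[m]^Te$ on $\ker S[m']$. So
\eqref{eq:sep} says that for $m\neq m'$, $S[m]$ remains surjective when
restricted to $\ker S[m']$: \emph{any data can be produced in one medium by a
source that is non-radiating in another}. I shall call this property
\emph{separation}. It strengthens the surjectivity assumed in \cite{S20}.

\section{Wavefield Reconstruction Inversion with Multipliers}

In this section and the next, $M\subset\bR^N$ is compact and convex, with
diameter $D>0$, and $S[m]$ is a bounded operator between real Hilbert spaces.
The hypotheses are these.
\begin{itemize}
\item[(A)] $S[m]$ and $S[m]^T$ are strongly continuous in $m$, and $S[m]q$ is
continuous.
\item[(B)] Separation \eqref{eq:sep} holds for some $\kappa>0$.
\item[(C)] For the noise-free data $d_*$, the solution set
$Z=\{m\in M:S[m]q=d_*\}$ is not empty, and
$\dist(m,Z)^\nu\le C\|d_*-S[m]q\|$ on $M$ for some $C$ and $\nu\ge1$.
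\end{itemize}
The 1D example satisfies all three, with $Z=\{m_*\}$ and $\nu=1$ by
\eqref{eq:amp}.

So does the following \emph{Helmholtz problem}. Let $\Omega$ be a bounded
connected smooth domain in $\bR^2$ or $\bR^3$. The squared slowness is
$\chi_m=\sum_{i=1}^N m_i\chi_i$, with $m$ in a convex polytope $M$. The $\chi_i$
are real and bounded, and for each $\mu\ne0$ there is a nonempty open set on
which $\chi_\mu$ has no zeros. Indicators of grid cells qualify, as do linearly
independent continuous functions. For $\omega,c_0>0$ put
\[
A[m]=\Delta+\omega^2\chi_m:U\to L^2(\Omega),\qquad
U=\{u\in H^2(\Omega):\partial_nu=i\omega u/c_0\mbox{ on }\partial\Omega\}.
\]
Let $P$ sample $u$ at finitely many distinct points of $\Omega$, let
$S[m]=PA[m]^{-1}$ and $q\in L^2(\Omega)$, and let $d_*=S[m_*]q$ for some
$m_*\in M$. Complex spaces are regarded as real. Finitely many sources and
frequencies are included by taking direct sums. Appendix A verifies (A)--(C),
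with no restriction on frequency, contrast, or the number and placement of
receivers.

Fix $\alpha>0$ and $0<\epsilon\le D/2$. The iteration starts from $m_0\in M$,
with source multiplier $g_0=0$ and data multiplier $y_0=0$. Step $k$ is as
follows.
\begin{enumerate}
\item Choose a center $p_k\in M$ with $|p_k-m_k|\le\epsilon$, and put
$B_k=\{m\in M:|m-p_k|\le\epsilon\}$.
\item Let $m_{k+1}$ minimize $J_k[m]=\Jw[m,d+y_k,q+g_k]$ over $B_k$, and let
$f_{k+1}$ be the corresponding minimizing source.
\item Set $g_{k+1}=g_k+q-f_{k+1}$ and $y_{k+1}=y_k+d-S[m_{k+1}]f_{k+1}$.
\end{enumerate}
This is the method of multipliers of \cite[equation 18]{AGO}, with the
minimization confined to a trust region. Since $m_k\in B_k$, every step
satisfies $J_k[m_{k+1}]\le J_k[m_k]$ and $|m_{k+1}-m_k|\le2\epsilon$.

The iteration has a simple geometric form. Define
\[
V[m]e=(S[m]^Te,\alpha e),\qquad Q[m]=V[m]^TV[m]=S[m]S[m]^T+\alpha^2I,
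\]
\[
\Pi[m]=V[m]Q[m]^{-1}V[m]^T,\qquad \zeta[m]=V[m]Q[m]^{-1}r[m],\qquad
\Lambda_k=(-g_k,y_k/\alpha).
\]
Thus $\Pi[m]$ is the orthogonal projection on $\Ran V[m]$. By (A) and uniform
boundedness, $\bar S=\sup_M\|S[m]\|$ is finite, $\Pi$ is strongly continuous and
$\zeta$ is continuous. Moreover
\begin{equation}\label{eq:equiv}
(\bar S^2+\alpha^2)^{-1/2}\|r[m]\|\le\|\zeta[m]\|\le\alpha^{-1}\|r[m]\|.
\end{equation}
The minimizing source in $J_k[m]$ is $f=q+g_k+S[m]^Te$, where
\[
e=Q[m]^{-1}(r[m]+y_k-S[m]g_k)=Q[m]^{-1}(r[m]+V[m]^T\Lambda_k).
\]
Indeed, this choice gives $d+y_k-S[m]f=\alpha^2e$, so it solves the normal
equation. Hence $J_k[m]=\frac{\alpha^2}{2}\|V[m]e\|^2$, and at $m=m_{k+1}$ the
update reads $\Lambda_{k+1}=V[m]e$. That is,
\begin{equation}\label{eq:rec}
J_k[m]=\frac{\alpha^2}{2}\big\|\zeta[m]+\Pi[m]\Lambda_k\big\|^2,\qquad
\Lambda_{k+1}=\zeta[m_{k+1}]+\Pi[m_{k+1}]\Lambda_k.
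\end{equation}
For $\Lambda_k=0$, the first identity is the weighted residual formula of
\cite{L19,S20}. The representation of the source multiplier by a data vector
appears in \cite{GAO}.

Every multiplier has the form $\Lambda_k=V[m_k]e_k$. By separation, its distance
from $\Ran V[m]$ is at least $\kappa|m-m_k|\|e_k\|$. Also
$\|\Lambda_k\|^2\le(\bar S^2+\alpha^2)\|e_k\|^2$. The Pythagorean theorem and
the inequality $\sqrt{1-x}\le1-x/2$ give
\begin{equation}\label{eq:hill}
\|\Pi[m]\Lambda_k\|\le(1-\gamma|m-m_k|^2)\|\Lambda_k\|,\qquad
\gamma=\frac{\kappa^2}{2(\bar S^2+\alpha^2)}.
\end{equation}
So the part of $J_k$ that is quadratic in the multiplier has a \emph{strict
maximum at the current model}, wherever that model may be. From \eqref{eq:rec},
\eqref{eq:hill} and the minimizing property of $m_{k+1}$,
\begin{equation}\label{eq:key}
\|\Lambda_{k+1}\|\le\|\zeta[m]\|+(1-\gamma|m-m_k|^2)\|\Lambda_k\|
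\quad\mbox{for every }m\in B_k.
\end{equation}

\begin{theorem}\label{thm:stall}
Assume (A) and (B). For any data, initial model and choice of centers,
\[
\|\Lambda_k\|\le L:=\frac{4\bar\zeta}{\gamma\epsilon^2},\qquad
\mbox{where }\bar\zeta=\max_M\|\zeta\|.
\]
For each $\eta>0$ there are $\delta>0$ and an integer $n$, independent of the
initial model, the centers and $k$, such that
\[
\|r[m_k]\|\ge\eta\quad\Longrightarrow\quad\max_{1\le j\le n}|m_{k+j}-m_k|>\delta.
\]
In particular, if $m_{k+1}-m_k\to0$ then $r[m_k]\to0$.
\end{theorem}

\begin{proof}
Since $M$ is convex and $\epsilon\le D/2$, $B_k$ contains both $p_k$ and a point
at distance $\epsilon$ from it. One of the two is at least $\epsilon/2$ from
$m_k$. So \eqref{eq:key} gives
$\|\Lambda_{k+1}\|\le\bar\zeta+(1-\gamma\epsilon^2/4)\|\Lambda_k\|$, and the bound
follows by induction.

Suppose that $\|r[m_k]\|\ge\eta$, and put $v=\zeta[m_k]$. Then $\Pi[m_k]v=v$ and
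$\|v\|\ge\eta':=\eta(\bar S^2+\alpha^2)^{-1/2}$. By \eqref{eq:rec},
\[
\langle\Lambda_{j+1}-\Lambda_j,v\rangle
=\|v\|^2+\langle\zeta[m_{j+1}]-v,v\rangle+\langle\Lambda_j,\Pi[m_{j+1}]v-v\rangle.
\]
The maps $\zeta$ and $(m,m')\mapsto\Pi[m']\zeta[m]$ are uniformly continuous, and
$\|\Lambda_j\|\le L$. So there is $\delta>0$, independent of the run, for which
the right side is at least $\eta'^2/2$ whenever $|m_{j+1}-m_k|\le\delta$. If
this held for $j=k,\dots,k+n-1$, summation would give
$n\eta'^2/2\le2L\bar\zeta$. Choose $n>4L\bar\zeta/\eta'^2$.
\end{proof}

Nothing of the kind holds for a general equation. If $r$ is scalar and has a
strict positive local minimum, so does $(r+y)^2$ for every $y\ge0$, on the same
neighborhood. The method of multipliers for $r=0$, with a small trust region,
stays there forever.

\section{Global Convergence}

Theorem \ref{thm:stall} leaves open the possibility that the iterates circulate
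forever. Random placement of the trust region removes it. Fix a probability
density in $C^\infty(\bR^N)$ that is positive exactly on the open ball of radius
$\epsilon$ about the origin. Put $p_{-1}=m_0$. At step $k$, independently of the
past,
\begin{itemize}
\item with probability $1/2$ keep the center: $p_k=p_{k-1}$;
\item otherwise draw $\xi_k$ from the density, and let $p_k$ be the point of $M$
nearest to $m_k+\xi_k$.
\end{itemize}
In both cases $|p_k-m_k|\le\epsilon$. Ties in the minimization are broken by any
measurable rule.

\begin{theorem}\label{thm:global}
Assume (A), (B) and (C), let $\alpha>0$ and $0<\epsilon\le D/2$, and choose the
centers as above. If $d=d_*$, then for every $m_0\in M$,
\[
\dist(m_k,Z)\to0\quad\mbox{with probability one.}
\]
There are also $\theta_0>0$ and $C$ such that, if
$\theta=\|d-d_*\|\le\theta_0$, then
$\liminf_k\dist(m_k,Z)\le C\theta^{1/(\nu+2)}$ with probability one.
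\end{theorem}

\begin{proof}
Write $\rho_k=\dist(m_k,Z)$, and let $\mathcal F_k$ be the history before $p_k$ is
chosen. Call step $k$ a \emph{hit} if $B_k$ meets $Z$.

\emph{1. Given $\mathcal F_k$, a hit occurs within a bounded number of steps with
probability at least some $p>0$. The bound and $p$ do not depend on $k$ or on
the history.}

By (C), if $\theta_0$ is small there is $\eta>0$ with $\|r[m]\|\ge\eta$ whenever
$\dist(m,Z)>3\epsilon/2$. Take the corresponding $n,\delta$ from Theorem
\ref{thm:stall}, fix $m_*\in Z$, and put
$\tau=\min\{\epsilon/4,\delta^2/(12Dn^2)\}$. If $\rho_j>3\epsilon/2$, let
$\bar\xi_j$ be the vector of length $\epsilon$ pointing from $m_j$ toward $m_*$.
Otherwise let it be half the vector from $m_j$ to a nearest point of $Z$. Call
step $j$ \emph{favorable} if the center is redrawn and
$|\xi_j-\bar\xi_j|\le\tau$. Since $|\bar\xi_j|\le\epsilon$, the conditional
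probability of this event has a fixed positive lower bound.

The point $m_j+\bar\xi_j$ lies in $M$, and projection on $M$ is nonexpansive. So
in a favorable step $|p_j-m_j-\bar\xi_j|\le\tau$. If $\rho_j\le3\epsilon/2$, then
$\dist(p_j,Z)\le3\epsilon/4+\tau\le\epsilon$, and the step is a hit. If
$\rho_j>3\epsilon/2$, the displacement $v_j=m_{j+1}-m_j$ satisfies
$|v_j-\bar\xi_j|\le\epsilon+\tau$, whence
$2\langle v_j,\bar\xi_j\rangle\ge|v_j|^2-3\epsilon\tau$. In this case
$m_*-m_j=b\,\bar\xi_j$ with $3/2\le b\le D/\epsilon$, so
\[
|m_{j+1}-m_*|^2\le|m_j-m_*|^2-\tfrac12|v_j|^2+3D\tau.
\]
Over $n$ consecutive steps of this kind, Theorem \ref{thm:stall} gives
$\sum|v_j|^2\ge\delta^2/n$, and $|m_j-m_*|^2$ falls by at least $\delta^2/(4n)$.
That can happen at most $4nD^2/\delta^2$ times in succession. So any
sufficiently long sequence of favorable steps contains a hit.

\emph{2. If steps $k_0,\dots,k_1$ are all hits, then}
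\begin{equation}\label{eq:sum}
\sum_{k=k_0+1}^{k_1}\rho_k^{\nu+2}\le C+C\theta(k_1-k_0).
\end{equation}
Here and below $C$ is independent of the run and of the noise. Put
$L_k=\|\Lambda_k\|$ and $\Delta_k=L_k-L_{k+1}+\theta/\alpha$. If step $k$ is a
hit, apply \eqref{eq:key} at a point of $B_k\cap Z$, where
$\|\zeta\|\le\theta/\alpha$. The result is
\[
\Delta_k\ge\gamma\rho_k^2L_k\ge0.
\]
Since $\zeta[m_k]=\Lambda_k-\Pi[m_k]\Lambda_{k-1}$, hypothesis (C) and
\eqref{eq:equiv} give, for $k_0<k\le k_1$,
\[
\rho_k^\nu\le C(L_k+L_{k-1}+\theta)\le C(2L_k+\Delta_{k-1}+\theta).
\]
Multiply by $\rho_k^2\le D^2$ to obtain
$\rho_k^{\nu+2}\le C(\Delta_k+\Delta_{k-1}+\theta)$. The sum telescopes, and the
bound $L$ of Theorem \ref{thm:stall} is uniform for $\theta\le\theta_0$. This
proves \eqref{eq:sum}.

A hit is followed by another whenever the center is kept. By part 1, runs of
hits of any prescribed length therefore occur infinitely often, almost surely.
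The assertion about noisy data now follows from \eqref{eq:sum}.

\emph{3. If $\theta=0$, a run of hits, once begun, lasts forever with probability
bounded below.}

Suppose that step $k-1$ is a hit. Step $k$ is one too if the center is kept, or
if $|\xi_k|\le\epsilon-\rho_k$. The density vanishes to infinite order on the
sphere $|\xi|=\epsilon$. So the conditional probability $\pi_k$ of a miss, given
$\mathcal F_k$, satisfies $\pi_k\le\min\{1/2,C\rho_k^{\nu+2}\}$. By
\eqref{eq:sum}, $\sum\pi_k\le C_1$ along any run of hits, for a fixed $C_1$.
Given a hit at step $k_0$, the sequence
\[
Y_k=\mathbf 1\{\mbox{steps }k_0+1,\dots,k\mbox{ are hits}\}
\prod_{j=k_0+1}^k(1-\pi_j)^{-1}
\]
is a martingale with mean 1, bounded by $e^{2C_1}$. Hence the run reaches step
$k$ with conditional probability at least $e^{-2C_1}$ for every $k$, and never
ends with at least the same probability. In that event $\rho_k\to0$ by
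\eqref{eq:sum}.

Parts 1 and 3 show that
$\mathbf P(\rho_j\to0\mid\mathcal F_k)\ge pe^{-2C_1}$ for all $k$. By L\'evy's
zero--one law, these conditional probabilities tend almost surely to the
indicator of the event. The indicator is therefore almost surely 1.
\end{proof}

In the 1D example, then, $m_k\to m_*$ almost surely for every wavelet,
wavelength, penalty weight and initial slowness. The radius $\epsilon$ may be
much smaller than the width of any basin of $\Jw$.

\section{Global Asymptotics of the 1D Transmission Iteration}

The preceding proof waits for a lucky sequence of centers. In the 1D example
the multipliers need no such luck to leave the spurious minimizer and reach the
target. Take $[z_{\min},z_{\max}]=[z_s,z_r]$, and assume
$m_{\min}<m_*<m_{\max}<2m_*$. The last inequality serves only to keep the
multiplier inside the recording interval. Use centered trust regions,
$p_k=m_k$, of radius
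\[
\epsilon=2s\lambda/h,
\]
so that one step changes the predicted arrival time by at most the fraction $2s$
of a pulse length.

Since $S[m]S[m]^T$ is invertible, $\zeta$ and $\Pi$ make sense at $\alpha=0$, and
so does the iteration with objective $\|\zeta[m]+\Pi[m]\Lambda_k\|^2$. Consider
this case first. Identify $\Ran V[m]$ with the data space through the isometry
$V[m]Q[m]^{-1/2}$. By \eqref{eq:S}, $\zeta[m]$ becomes
\[
h^{-1/2}\left(\frac{m_*}{m}w_\lambda(t-m_*h)-w_\lambda(t-mh)\right),
\]
and $\Pi[m]$ acts on $\Lambda_k$ by averaging the delays $(m-m_k)X$ over
$0\le X\le h$. As long as the iterates decrease from $m_{\max}$ toward $m_*$, all
traces that arise are supported within $O(\lambda)$ of
$[(2m_*-m_{\max})h,m_{\max}h]$. For small $\lambda$, restriction to $[0,T]$
therefore has no effect.

Put $x=(m-m_*)h/(2\lambda)$ and $a(x)=m_*/m$. Measure time from $(m+m_*)h/2$ in
units of $\lambda$, and take Fourier transforms. Let $\sigma$ be the probability
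measure proportional to $|\hat w_1(\omega)|^2d\omega$, and write
$\sinc y=(\sin y)/y$. Up to a constant factor, the objective at $x=x_k+t$,
$|t|\le s$, is
\begin{equation}\label{eq:jk}
j_k(t)=\int\big|\psi(x_k+t)+\sinc(\omega t)\,\ell_k\big|^2d\sigma(\omega),\qquad
\psi(x)=a(x)e^{i\omega x}-e^{-i\omega x}.
\end{equation}
Here $\ell_0=0$, and $\ell_{k+1}(\omega)$ is the expression inside the modulus at
the minimizing $t$. Appendix B derives the following result from
\eqref{eq:jk}.

\begin{theorem}\label{thm:march}
For every $w_1$ there is $s_0>0$ with this property. If $0<s<s_0$,
$\lambda<\lambda_0(s)$, $0\le\alpha<\alpha_0(s,\lambda)$ and $m_0=m_{\max}$, then
\[
m_k=m_{\max}-(k-1)\epsilon
\]
for $k=1,2,\dots$, up to and including the first $k$ with $m_k\le m_*$.
\end{theorem}

That is, the model rests for one step and then moves toward the target by the
full radius at every step. After at most $2+(m_{\max}-m_*)/\epsilon$ steps its
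arrival time is in error by at most $2s\lambda$. The relative data residual is
then $O(s)$, which a stopping test can detect. The theorem does not say that
the centered iteration comes to rest there by itself.

The computation also explains why side lobes do not stop the iterates. Let
$R(y)=\int\cos(\omega y)\,d\sigma$ be the normalized autocorrelation of the pulse.
Near the target, the objective without multipliers has slope close to
$-4R'(2x)$, which changes sign at every lobe. The cross term in \eqref{eq:jk}
adds the slope $\frac4s(1+R(2x))+O(1)$. This dominates for small $s$, and is
positive for every pulse.

\section{Alternating Directions}

In practice the wavefield and the model are updated in turn, each by linear
least squares, with no trust region. For the Helmholtz problem, put
\[
\cA[m]u=(A[m]u,-Pu/\alpha),\qquad b=(q,-d/\alpha),\qquad
\cB[\mu]u=(\omega^2\chi_\mu u,0).
\]
Then $\cA[m+\mu]=\cA[m]+\cB[\mu]$, and
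$J_k[m]=\frac{\alpha^2}{2}\min_u\|\cA[m]u-b+\Lambda_k\|^2$. Consider the iteration
\begin{equation}\label{eq:admm}
\begin{aligned}
u_{k+1}&=\argmin_{u\in U}\|\cA[m_k]u-b+\Lambda_k\|,\\
\Lambda_{k+1/2}&=\Lambda_k+\Gamma_1(\cA[m_k]u_{k+1}-b),\\
\tilde m_{k+1}&\in\argmin_{m\in M}\|\cA[m]u_{k+1}-b+\Lambda_{k+1/2}\|,
\qquad m_{k+1}=\tilde m_{k+1}+\xi_{k+1},\\
\Lambda_{k+1}&=\Lambda_{k+1/2}+\Gamma_2(\cA[m_{k+1}]u_{k+1}-b),
\end{aligned}
\end{equation}
where $\Gamma_1,\Gamma_2$ are bounded, $\Gamma_1+\Gamma_2$ is injective, and ties
are broken measurably. With $\xi_k=0$, this includes both algorithms of
\cite[equations 20 and 21]{AGO}. The alternating direction method of
multipliers (ADMM) has $\Gamma_1=0$, $\Gamma_2=I$. The Peaceman--Rachford variant
has $\Gamma_1=\mathrm{diag}(c,1)$, $\Gamma_2=\mathrm{diag}(c,0)$, $0<c<1$.

Exact ADMM, started with zero multiplier precisely at a stationary point of
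$\Jw$, can stay there. Some perturbation is therefore needed. Let the errors
$\xi_k$ be independent, each with a density on $\bR^N$, and bounded by
constants $\epsilon_k$ that tend to zero as fast as one likes.

\begin{theorem}\label{thm:admm}
(i) With probability one, the following holds. If $(m_k,u_k)$ converges in
$\bR^N\times U$ to $(\bar m,\bar u)$, with $\bar m$ in the interior of $M$, then
$A[\bar m]\bar u=q$ and $P\bar u=d$.

(ii) Suppose that $d=S[m_*]q$, $m_*\in M$, and that $m\mapsto S[m]q$ has injective
derivative at $m_*$. If $|m_0-m_*|+\|\Lambda_0\|+\sum\epsilon_k$ is small enough,
then ADMM converges to $(m_*,A[m_*]^{-1}q)$.
\end{theorem}

\begin{proof}
(i) When $\tilde m_{k+1}$ is interior, the two normal equations are
\begin{align}
\cA[m_k]^T(\cA[m_k]u_{k+1}-b+\Lambda_k)&=0,\label{eq:n1}\\
\langle\cB[\mu]u_{k+1},\ \cA[\tilde m_{k+1}]u_{k+1}-b+\Lambda_{k+1/2}\rangle&=0
\quad\mbox{for all }\mu\in\bR^N.\label{eq:n2}
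\end{align}
Suppose that a run has an interior limit with $\cA[\bar m]\bar u\ne b$. Then
\[
\Lambda_k/k\to\bar\Lambda=(\Gamma_1+\Gamma_2)(\cA[\bar m]\bar u-b)\ne0.
\]
Division of \eqref{eq:n1} by $k$ gives $\cA[\bar m]^T\bar\Lambda=0$, so
$\bar\Lambda=V[\bar m]e$ with $e\ne0$. By \eqref{eq:ucp} in Appendix A, the map
$K\mu=\cB[\mu]^T\bar\Lambda$ is injective. The operator
$G=\cA[\bar m]^T\cA[\bar m]$ is positive and invertible. Hence the $N\times N$
matrix $K^TG^{-1}K$ is positive definite.

Let $\mathcal N$ be the open ball of small radius $\tau<1$ about
$(\bar m,\bar u,\bar\Lambda)$, and let $k_0\ge1/\tau$ be large. Consider two runs
with the same errors except for $\xi_{k_0}$, both having
$(m_k,u_k,\Lambda_k/k)\in\mathcal N$ for all $k\ge k_0$. Then $\tilde m_k$ is
interior for these $k$. Denote differences between the runs by $\delta$, and put
$C_0=\|\Gamma_2\|\|\cB\|(\|\bar u\|+1)$. The inequality
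\begin{equation}\label{eq:cone}
\|\delta\Lambda_k\|\le(C_0+1)|\delta m_k|
\end{equation}
holds at $k=k_0$, because
$\delta\Lambda_{k_0}=\Gamma_2\cB[\delta m_{k_0}]u_{k_0}$.

Assume \eqref{eq:cone} at some $k\ge k_0$. The constants implied below do not
depend on $k$ or $\tau$. The shifted residuals $\cA u-b+\Lambda$ in
\eqref{eq:n1} and \eqref{eq:n2} both equal $k(\bar\Lambda+O(\tau))$. Subtracting
the two copies of \eqref{eq:n1} gives
\[
\delta u_{k+1}=-kG^{-1}K\delta m_k+O(\tau k|\delta m_k|),
\]
and so $\delta\Lambda_{k+1/2}=O(k|\delta m_k|)$. Since
$\delta\tilde m_{k+1}=\delta m_{k+1}$, subtracting the two copies of
\eqref{eq:n2} gives
\[
k^2K^TG^{-1}K\,\delta m_k=O\big(|\delta m_{k+1}|+\tau k^2|\delta m_k|\big).
\]
For small $\tau$ it follows that $|\delta m_{k+1}|\ge c_1k^2|\delta m_k|$, with
$c_1>0$. Finally,
$\|\delta\Lambda_{k+1}\|\le C_0|\delta m_{k+1}|+O(k|\delta m_k|)$, so
\eqref{eq:cone} holds at $k+1$ if $k_0$ is large.

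Thus $\delta m_k$ is unbounded unless $\delta m_{k_0}=0$. Given the other errors,
at most one value of $\xi_{k_0}$ can therefore keep the run in $\mathcal N$ for
all $k\ge k_0$. By Fubini's theorem this event has probability zero, for each
large $k_0$. So almost surely the run does not remain in $\mathcal N$ from any
index on. The possible false limits $(\bar m,\bar u,\bar\Lambda)$ lie in a
separable space, so countably many of the balls $\mathcal N$ cover them all.

(ii) The argument adapts the usual Lyapunov function for convex ADMM
\cite{Boyd}. Put $u_0=u_*=A[m_*]^{-1}q$, $\mu_k=m_k-m_*$, and
\[
W_k^2=\|\Lambda_k\|^2+\|\cB[\mu_k]u_k\|^2,\qquad
\phi=u_{k+1}-u_*,\qquad v=\cA[m_k]\phi.
\]
The map $(\phi,\mu)\mapsto\cA[m_*]\phi+\cB[\mu]u_*$ is injective by hypothesis.
It is bounded below, since $\cA[m_*]$ is and $\mu$ is finite-dimensional.
Equation \eqref{eq:n1} gives $\langle\Lambda_k+v+\cB[\mu_k]u_*,v\rangle=0$.
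Hence $\|v\|\le\|\Lambda_k+\cB[\mu_k]u_*\|$ and
\[
\|\Lambda_k+v\|^2=\|\Lambda_k\|^2+\|\cB[\mu_k]u_*\|^2-\|v+\cB[\mu_k]u_*\|^2.
\]
If $W_j\le\tau$ for all $j\le k$, with $\tau$ small, these facts show by induction
that $\mu_k$, $u_k-u_*$ and $\phi$ are $O(\tau)$.

First let $\xi_{k+1}=0$. Optimality of $m_{k+1}$ over $M$ gives
$\langle\Lambda_{k+1},\cB[\mu_{k+1}]u_{k+1}\rangle\le0$. Therefore, for some
$c_2>0$,
\begin{align*}
W_{k+1}^2&\le\|\Lambda_{k+1}-\cB[\mu_{k+1}]u_{k+1}\|^2
=\|\Lambda_k+v-\cB[\mu_k]\phi\|^2\\
&\le W_k^2-(c_2-O(\tau))(|\mu_k|^2+\|\phi\|^2).
\end{align*}
The error $\xi_{k+1}$ adds $O(\epsilon_{k+1})$ to $W_{k+1}$. So $W_k\le\tau$ for all
$k$, and $\sum(|\mu_k|^2+\|u_{k+1}-u_*\|^2)$ converges.
\end{proof}

Near a false limit, step $k$ magnifies a perturbation of the model by a factor
of order at least $k^2$. A local minimum of the WRI objective is thus more than
exponentially unstable, no matter how deep it is, unless it fits the data or
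lies on the boundary of $M$.

\section{Discussion}

These theorems are consistent with the conclusions of \cite{S20}, which concern
one fixed objective. The multipliers change the objective at every step. While
the model stands still, \eqref{eq:rec} shows that $\Lambda_k$ grows linearly in
$k$. The cross term in $J_k$, which may hold the model in place, then grows like
$k$. The hill described by \eqref{eq:hill} grows like $k^2$, and prevails. Only
at a solution does $\Lambda_k$ stop growing. For the same reason, the iteration
of Theorem \ref{thm:stall} can never converge if no admissible model fits the
data. With noisy data a stopping rule is indispensable.

Symes relates cycle-skipping to the failure of the objective to be smooth
jointly in model and data. That failure persists here, and Theorems
\ref{thm:stall} and \ref{thm:global} use only strong continuity. Its cost
appears in the number of steps, which in Theorem \ref{thm:march} is
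proportional to the number of wavelengths by which the initial arrival time is
wrong.

The idea that accumulated residuals can push a local search out of a trap is
not new. It underlies the discrete Lagrangian method of Shang and Wah
\cite{SW}, and the difference map of Elser, Rankenburg and Thibault \cite{ERT}.
Chen \cite{Chen} analyzes how a relaxed reflection algorithm screens out local
solutions in phase retrieval. Gholami, Aghamiry and Operto \cite{MWI} report
escape from cycle-skipping when multipliers are applied to FWI itself. The use
of a fixed chance of success in Theorem \ref{thm:global} is familiar from
random search \cite{SoW}, and Theorem \ref{thm:admm}(i) is in the spirit of
nonconvergence theorems for unstable equilibria \cite{Pem}. What the present
analysis adds is the separation property and its consequence \eqref{eq:key}.
That one inequality both expels the iterates from false models and holds them
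near true ones.

The results have limits. Theorems \ref{thm:stall}--\ref{thm:march} assume exact
minimization over a small ball. The waiting time in the proof of Theorem
\ref{thm:global} may be enormous, and I make no claim of efficiency when there
are many parameters. Theorem \ref{thm:march} concerns one geometry and one
initial model. Theorem \ref{thm:admm} excludes neither runs that fail to
converge nor limits on the boundary of $M$. I have not proved global
convergence for a fully deterministic version of either algorithm.

\section{Conclusion}

The multiplier updates in WRI do more than ease the choice of penalty weight.
They remove the traps that the penalty formulation inherits from FWI. A local
search that is certain to fail in Symes's example becomes almost certain to
succeed when the multipliers are switched on, and the same convergence holds
for heterogeneous Helmholtz problems in two and three dimensions. The reason
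lies in the extended source space. Its ability to fit any data does not prevent
cycle-skipping, as the example showed. Its ability to fit any data with sources
that are silent in a neighboring medium is what the multipliers exploit.

\appendix
\section{The Helmholtz Problem}

I use the unique continuation theorem in this form: an $H^2_{\rm loc}$ solution
of $\Delta v+\chi v=0$ on a connected open set, with $\chi$ bounded, vanishes
identically if it vanishes on a nonempty open subset
\cite[Section 17.2]{Hor}.

For every $m\in\bR^N$, the elliptic operator $A[m]:U\to L^2(\Omega)$ is Fredholm
of index zero. If $A[m]u=0$, the imaginary part of Green's identity shows that
$u$, and hence $\partial_nu$, vanishes on $\partial\Omega$. Extension by zero and
unique continuation give $u=0$. So $A[m]$ is invertible. The sampling operator
$P$ is bounded on $H^2$ in dimensions 2 and 3. Thus $S[m]$ is real analytic in
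operator norm, which proves (A).

Let $v=S[m]^Te$ with $e\ne0$. Then
\[
\langle v,A[m]\phi\rangle=\langle e,P\phi\rangle\quad\mbox{for all }\phi\in U.
\]
Since $P$ is surjective, $v\ne0$. Let $\Omega'$ be $\Omega$ with the receivers
removed. This set is connected, and on it $v$ solves the homogeneous Helmholtz
equation. So $v$ vanishes on no nonempty open set, and
\begin{equation}\label{eq:ucp}
\chi_\mu S[m]^Te\ne0\quad\mbox{whenever }\mu\ne0\mbox{ and }e\ne0.
\end{equation}
For $\phi\in C_0^\infty(\Omega')$, the source $A[m']\phi$ is non-radiating in the
medium $m'$, hence orthogonal to $\Ran S[m']^T$. Also
$\langle v,A[m']\phi\rangle=\omega^2\langle\chi_{m'-m}v,\phi\rangle$, and
$\|A[m']\phi\|\le C\|\phi\|_{H^2}$ for $m'\in M$. With $\mu=(m'-m)/|m'-m|$, it
follows that
\[
\dist(v,\Ran S[m']^T)\ge\frac{\omega^2}{C}|m'-m|\,
\sup\big\{\langle\chi_\mu S[m]^Te,\phi\rangle:
\phi\in C_0^\infty(\Omega'),\ \|\phi\|_{H^2}\le1\big\}.
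\]
The supremum is continuous in $(m,\mu,e)$. By \eqref{eq:ucp} it is positive on
the compact set $m\in M$, $|\mu|=\|e\|=1$. This proves (B). Properties (A), (B)
and \eqref{eq:ucp} all pass to finite direct sums.

The {\L}ojasiewicz inequality \cite[Theorem 6.4]{BiM} states that if $F_1,F_2$
are continuous subanalytic functions on a compact subanalytic set, and $F_2$
vanishes wherever $F_1$ does, then $|F_2|^\nu\le C|F_1|$ for some $C$ and $\nu$.
Since $S[m]q$ is analytic and $M$ is a polytope, it applies to
$F_1=\|d_*-S[m]q\|$ and $F_2=\dist(m,Z)$. This proves (C).

\section{Proof of Theorem \ref{thm:march}}

Let $\alpha=0$ and $s\le1/2$. Constants $c,C>0$ and the symbol $O$ depend only on
$w_1$, except in terms containing $\lambda$. The symbol $o(1)$ denotes a quantity
that tends to zero with $\lambda$ for fixed $s$, uniformly in $k$ and $t$. The
measure $\sigma$ has a bounded density and moments of all orders. The
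autocorrelation $R$ vanishes outside $(-1,1)$, and satisfies
\[
\min R>-1,\qquad 1-R(y)\ge c\min(|y|,1)^2.
\]

Since $\int|\psi(x)|^2d\sigma=1+a(x)^2-2a(x)R(2x)$ has negative derivative near
$x_0$, the first step gives $m_1=m_{\max}$. Suppose that
$x_j=x_1-(j-1)s>0$ for $1\le j\le k$. I shall show that
\begin{equation}\label{eq:claim}
t=-s\mbox{ is the only admissible minimizer of }j_k,\mbox{ and }j_k'(-s)>0.
\end{equation}

\emph{The multiplier.} Put $\Phi=e^{i\omega s}\sinc(\omega s)$. By
\eqref{eq:jk},
\[
\ell_k=e^{i\omega x_k}\tilde G_k-e^{-i\omega x_k}\overline{G_k},\qquad
G_k=\sum_{j=0}^{k-1}\Phi^j,\qquad
\tilde G_k=\sum_{j=0}^{k-1}a(x_k+js)\Phi^j.
\]
Since $a$ is positive and decreasing, summation by parts expresses $\tilde G_k$
as a combination of $G_1,\dots,G_k$ with nonnegative coefficients, whose sum is
$a_k=a(x_k)\le1$. Also $\Phi^j=\mathbf Ee^{i\omega Y_j}$, where $Y_j$ is a sum of
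$j$ independent variables uniform on $[0,2s]$. Taylor expansion near
$\omega s=0$, and the fact that $|\Phi|$ is bounded away from 1 elsewhere, give
\begin{equation}\label{eq:pole}
\frac{1}{1-\Phi}=\frac{i}{\omega s}+O(1)\quad\mbox{for all }\omega\ne0.
\end{equation}
Put $\beta=\min(ks,1)$. From \eqref{eq:pole}, $|G_k|\le k$ and
$|1-\Phi^k|\le\min(2,ks|\omega|)$ it follows that
\begin{equation}\label{eq:Gbound}
|\omega s|\,(|G_k|+|\tilde G_k|)\le C\beta(1+|\omega|),
\end{equation}
\begin{equation}\label{eq:Gpos}
\int\omega\,\mathrm{Im}\,G_k\,d\sigma=\frac1s\,\mathbf E[1-R(Y_k)]+O(\beta)
\ge c\beta^2/s-C\beta.
\end{equation}
The last inequality uses $\mathbf P(Y_k\ge ks)=1/2$.

\emph{The slope.} Expand the square in \eqref{eq:jk}, and set aside
\[
E(t)=\int_{|\omega|s\le\pi}\sinc^2(\omega t)|\ell_k|^2d\sigma.
\]
This function is even, and nonincreasing in $|t|$ for $|t|\le s$. So
\eqref{eq:claim} holds if $(j_k-E)'>0$ on $[-s,s]$.

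For $|\omega|s>\pi$, $\ell_k$ is bounded, so the rest of the term quadratic in
$\ell_k$ has derivative $O(s)=O(\beta)$. The derivative of $\int|\psi|^2d\sigma$
is $o(1)$ if $x_k\ge1$. If $x_k<1$ it is $O(1)$, and then $\beta=1$ for small
$\lambda$. For the cross term,
\[
\partial_t[\sinc(\omega t)\psi(x_k+t)]
=i\omega(a_ke^{i\omega x_k}+e^{-i\omega x_k})+O(\omega^2s)+O(\lambda(1+|\omega|)).
\]
Integrated against $|\ell_k|\,d\sigma$, the first error is $O(\beta)$ by
\eqref{eq:Gbound}. The second is $o(1)$, because
$|\ell_k|\le C\min(k,1+|\omega s|^{-1})$ and $k=O(1/(s\lambda))$. Altogether,
$(j_k-E)'=2F_k+O(\beta)+o(1)$, where
\[
F_k=\int\omega\,\mathrm{Im}\big[G_k+a_k\tilde G_k
+e^{2i\omega x_k}(\tilde G_k+a_kG_k)\big]d\sigma.
\]

If $x_k\ge1$, the terms containing $e^{2i\omega x_k}$ contribute nothing, since
\[
\int\omega\,\mathrm{Im}(e^{2i\omega x_k}\Phi^j)\,d\sigma=-\mathbf ER'(2x_k+Y_j)=0.
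\]
Applied to $G_1,\dots,G_k$, inequality \eqref{eq:Gpos} then gives
$F_k\ge c\beta^2/s-C\beta$.

If $0<x_k<1$, then as $\lambda\to0$, $k\to\infty$ and $a(x_k+js)\to1$ for each $j$.
So $G_k$ and $\tilde G_k$ tend to $(1-\Phi)^{-1}$ for $\omega\ne0$. Dominated
convergence, justified by \eqref{eq:Gbound}, and \eqref{eq:pole} give
\[
F_k=2\int\omega\,\mathrm{Im}\,\frac{1+e^{2i\omega x_k}}{1-\Phi}\,d\sigma+o(1)
=\frac2s\big(1+R(2x_k)\big)+O(1)+o(1).
\]
In both cases, therefore,
\[
(j_k-E)'\ge\beta\big(c\min(k,1/s)-C\big)-o(1).
\]
Since $\beta\ge s$, there is $k_0$, depending only on $w_1$, such that
\eqref{eq:claim} holds for $k\ge k_0$, $s\le1/k_0$ and small $\lambda$.

\emph{The first steps.} Let $k<k_0$. For small $\lambda$, the parts of the trace
that come from the observed and predicted pulses have disjoint supports. As
$\lambda\to0$, $j_k$ tends in $C^1$ to $1+(m_*/m_{\max})^2$ times
\[
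\int|e^{i\omega t}+\sinc(\omega t)G_k|^2d\sigma
=\mbox{const}+\Big(k(k-1)st-\frac{k(k+4)}{3}t^2\Big)\int\omega^2d\sigma+O(s^4).
\]
This is Taylor's formula, and the derivative of the remainder is $O(s^3)$. The
quadratic is strictly concave, with positive slope at $t=-s$. For $k\ge2$ it is
smaller at $-s$ than at $s$, by a positive multiple of $s^2$. For $k=1$ only
$t\le0$ is admissible, and it is smaller at $-s$ than at $0$ by such a multiple.
So \eqref{eq:claim} holds for these $k$ too, if first $s$ and then $\lambda$ is
small. This completes the induction for $\alpha=0$.

\emph{Positive $\alpha$.} Fix $s$ and $\lambda$. Only finitely many steps are
involved. Along the stated sequence of models all traces are smooth and
compactly supported in $(0,T)$. Each function
$m\mapsto\|\zeta[m]+\Pi[m]\Lambda_k\|^2$ therefore depends continuously on
$\alpha\ge0$ in $C^1$. A unique minimizer at an endpoint, with nonzero slope
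there, is unchanged by a small $C^1$ perturbation. Hence the iterates are the
same for all sufficiently small $\alpha$. \qed

\end{document}
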